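\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathbf A}}
\newcommand{\bfD}{{\mathbf D}}
\newcommand{\bfG}{{\mathbf G}}
\newcommand{\bfI}{{\mathbf I}}
\newcommand{\bfM}{{\mathbf M}}
\newcommand{\bfP}{{\mathbf P}}
\newcommand{\bfY}{{\mathbf Y}}
\newcommand{\bfg}{{\mathbf g}}
\newcommand{\bfu}{{\mathbf u}}
\newcommand{\bfv}{{\mathbf v}}
\newcommand{\bfw}{{\mathbf w}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfz}{{\mathbf z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\nto}{n\to\infty}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\cip}{\stackrel{\mathbb{P}}{\longrightarrow}}

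\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Nearly isotropic elliptical simplices]
{A short proof of the central limit theorem for the log-volume of
nearly isotropic elliptical simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random simplex spanned by the origin and $\A\bfu_1,\ldots,\A\bfu_p$ is
studied, where the $\bfu_i$ are independent uniform unit vectors in $\R^n$ and
$p/n\to\gamma\in(0,1)$. Gusakova, Heiny and Th\"ale proved that its log-volume is
asymptotically normal if the spectrum of $\A\A^\top$ stays in a compact subset of
$(0,\infty)$ and the Frobenius distance from $\A\A^\top$ to the multiples of the
identity tends to zero. A short and elementary proof of this theorem, with the
original centering and scaling, is given. The fluctuations come from a product of
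independent beta variables, and the effect of $\A$ is controlled by the argument
behind Hadamard's inequality. With the Efron--Stein inequality as an additional
tool, the theorem is extended to Frobenius distances $o(\sqrt n)$, for
$\A\A^\top$ of trace $n$ with smallest eigenvalue bounded away from zero.
\end{abstract}

\maketitle

\section{Introduction}

The volume of a random simplex is a classical object of stochastic geometry. For
several rotation invariant models its moments were computed by Miles
\cite{Miles}. More recent work concerns the situation in which the dimension $p$
of the simplex grows together with the dimension $n$ of the space. Central limit
theorems for the log-volume are then known for Gaussian, beta and spherical
points \cite{GKT}, for other rotation invariant laws \cite{HJP}, and for certain
product measures and radial measures on $\ell_q$-balls \cite{ABGK}. If one vertex
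is pinned at the origin, the squared volume is a multiple of a Gram determinant,
and so these results are also part of the theory of random determinants, see
\cite{Girko,JY,Rouault}.

Gusakova, Heiny and Th\"ale \cite{GHT} treated points with an elliptical
distribution. These have the form $R\A\bfu$, with a deterministic invertible
$n\times n$ matrix $\A$, a uniform point $\bfu$ on the unit sphere
$\mathbb S^{n-1}$ and an independent radius $R$. The radii only add a sum of
independent terms to the log-volume. The essential case is therefore that of the
simplex $\Delta\bfY$ with vertices $\mathbf 0,\A\bfu_1,\ldots,\A\bfu_p$, where
the $\bfu_i$ are independent copies of $\bfu$. Its volume is
\begin{equation}\label{eq:Y}
\Vol_p(\Delta\bfY)=\frac1{p!}\sqrt{\det(\bfY\bfY^\top)}\,,\qquad
\bfY:=(\A\bfu_1,\ldots,\A\bfu_p)^\top .
\end{equation}
The main result of \cite{GHT} is a central limit theorem for
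$\log\det(\bfY\bfY^\top)$ as $p/n\to\gamma\in(0,1)$. It assumes that the
eigenvalues $\lambda_k$ of $\A\A^\top$ are bounded away from $0$ and $\infty$ and
that $\sum_k(\lambda_k-\bar\lambda)^2\to0$, where $\bar\lambda$ is their average.
The proof combines a martingale central limit theorem, fourth moment bounds for
quadratic forms, and concentration estimates for the diagonal entries of random
projections, which in turn need bounds on inverse Wishart matrices. Shan and Li
\cite{SL} relaxed the last assumption to a condition equivalent to
$\sum_k|\lambda_k-\bar\lambda|=o(\sqrt n)$. They keep the argument of \cite{GHT}
and refine its concentration estimates. We know of no other proof.

The purpose of this paper is to show that these tools can be dispensed with. We
obtain the following, always for $p/n\to\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] We prove the theorem of \cite{GHT}, restated as
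Theorem~\ref{thm:main}, under its original assumptions and with its original
norming sequences. Apart from linear algebra and basic probability, the proof
uses only the two-term expansion of a ratio of gamma functions.
\item[(ii)] By exchanging one lemma, we show in Theorem~\ref{thm:ext} that the
conclusion remains true if $\bar\lambda/\min_k\lambda_k$ is bounded and
$\sum_k(\lambda_k/\bar\lambda-1)^2=o(n)$. This contains the theorem of \cite{SL}
and admits unbounded eigenvalues.
\end{itemize}

Section~\ref{sec:results} contains the statements, the idea of the proof and the
consequence for volumes. The complete proof of Theorem~\ref{thm:main} is in
Section~\ref{sec:proof}. Section~\ref{sec:ext} and the two standard inequalities
in the Appendix serve only for Theorem~\ref{thm:ext}.

\section{Limit theorems for nearly isotropic elliptical simplices}
\label{sec:results}

For each $n$, let $\A=\A_n$ be a deterministic invertible $n\times n$ matrix, let
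$p=p_n\le n$, and define $\bfY$ by \eqref{eq:Y}, where $\bfu_1,\ldots,\bfu_p$ are
independent and uniform on $\mathbb S^{n-1}$. We write
$\lambda_1\ge\cdots\ge\lambda_n>0$ for the eigenvalues of $\A\A^\top$ and
$\bar\lambda=n^{-1}\tr(\A\A^\top)$ for their average.

\subsection{The log-determinant}

The assumptions of \cite{GHT} are these.
\begin{itemize}
\item[(A)] As $\nto$, we have $p/n\to\gamma$ for some $\gamma\in(0,1)$.
\item[(B)] For some $C\ge1$ and all $n$ we have
$C^{-1}\le\lambda_n\le\lambda_1\le C$. Moreover,
$\sum_{k=1}^n(\lambda_k-\bar\lambda)^2\to0$ as $\nto$.
\end{itemize}
For $1\le i\le p-1$, take independent standard Gaussian vectors
$\bfw_{i1},\ldots,\bfw_{in}$ in $\R^i$ and put
\begin{equation}\label{eq:t}
t_{i,k}:=\E\Bigg[\frac1{1+\lambda_k\bfw_{ik}^\top
\big(\sum_{\ell\ne k}\lambda_\ell\bfw_{i\ell}\bfw_{i\ell}^\top\big)^{-1}
\bfw_{ik}}\Bigg]\,,\qquad 1\le k\le n\,.
\end{equation}
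The norming sequences are
\begin{equation}\label{eq:norming}
\begin{split}
\mu_n&:=\log\tr(\A\A^\top)-p\log n-\frac{\sigma_n^2}2
+\sum_{i=1}^{p-1}\log\bigg(\sum_{k=1}^n\lambda_kt_{i,k}\bigg)\,,\\
\sigma_n^2&:=-\frac{2p}n+2\sum_{i=1}^{p-1}
\frac{\sum_{k=1}^n\lambda_k^2t_{i,k}}
{\big(\sum_{k=1}^n\lambda_kt_{i,k}\big)^2}\,.
\end{split}
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{GHT}}]\label{thm:main}
If {\rm(A)} and {\rm(B)} hold, then
\begin{equation}\label{eq:clt}
\frac{\log\det(\bfY\bfY^\top)-\mu_n}{\sigma_n}\cid N(0,1)\,,\qquad\nto\,.
\end{equation}
\end{theorem}

Our estimates involve $\A$ through the two scale invariant quantities
\[
\kappa_n:=\frac{\bar\lambda}{\lambda_n}\qquad\text{and}\qquad
\delta_n:=\bigg(\sum_{k=1}^n\Big(\frac{\lambda_k}{\bar\lambda}-1\Big)^2
\bigg)^{1/2}.
\]
Under (B) we have $\kappa_n\le C^2$ and $\delta_n\to0$, so the next assumption is
weaker.
\begin{itemize}
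\item[(B$'$)] The sequence $(\kappa_n)$ is bounded, and $\delta_n^2=o(n)$ as
$\nto$.
\end{itemize}

\begin{theorem}\label{thm:ext}
The convergence \eqref{eq:clt} also holds under {\rm(A)} and {\rm(B$'$)}.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(1)] In both theorems $\sigma_n^2$ converges to
\[
\sigma^2:=-2\gamma-2\log(1-\gamma)>0\,,
\]
see Section~\ref{sec:end}. In particular, $\sigma_n$ is well defined and positive
for large $n$.
\item[(2)] Assumption (B$'$) follows from \cite[Assumption 2.2]{SL}. It also
holds for $\A\A^\top=\bfI_n+h_n\bfx\bfx^\top$ with a unit vector $\bfx$ and
$0\le h_n=o(\sqrt n)$, and for $\A\A^\top=(r_n^{|k-\ell|})_{k,\ell\le n}$
whenever $r_n\to0$. We make no claim when $\delta_n^2$ is of order $n$.
\end{enumerate}
\end{remark}

Like \cite{GHT}, we start from Girko's method of perpendiculars \cite{Girko}. The
reduction to diagonal $\A$ and the interpretation of $t_{i,k}$ as a mean diagonal
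entry of a projection are also due to \cite{GHT}, and we include their short
proofs. We then split each squared perpendicular into a beta variable $B_i$,
which does not involve $\A$, and a distortion $H_i$. For the whole determinant,
this is the factorization of G\"otze, Gusakova and Zaporozhets
\cite[Proposition 1.3]{GGZ}. A Gaussian counterpart was used in
\cite[Proposition 4.1]{PPZ} to prove a central limit theorem for projections of
the cube. The product of the $B_i$ is the determinant for $\A=\bfI_n$, whose
analysis through gamma functions is well known \cite{Rouault,JY,GKT}.

The step that shortens the proof is Lemma~\ref{lem:key}. We continue the
construction past $p$, up to a full basis of $\R^n$. The product of all $n$
distortions is then the constant $\det(\A\A^\top)$. Each $\log H_i$ has an
obvious upper bound, as in the proof of Hadamard's inequality, and the total
slack in these $n$ bounds is deterministic and small. Hence the slack in the
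first $p$ bounds is small too. This controls the random distortion and the
centering $\mu_n$ at once, without any approximation of the individual numbers
$t_{i,k}$.

\subsection{The volume of random simplices and convex bodies}

For a convex body $K\subset\R^p$ with non-empty interior, consider the random
convex set
\[
\bfY^\top K=\bigg\{\sum_{i=1}^ps_i\A\bfu_i:(s_1,\ldots,s_p)\in K\bigg\}\,.
\]
The standard simplex $K$ gives $\Delta\bfY$. Under (B), the following statement
is the geometric form of Theorem~\ref{thm:main} given in \cite{GHT}.

\begin{corollary}
Assume {\rm(A)} and either {\rm(B)} or {\rm(B$'$)}. For any convex bodies
$K_p\subset\R^p$ with non-empty interior,
\[
\frac{\log\Vol_p(\bfY^\top K_p)-\log\Vol_p(K_p)-\mu_n/2}{\sigma_n/2}
\cid N(0,1)\,,\qquad\nto\,.
\]
\end{corollary}

\begin{proof}
The linear map $\bfY^\top:\R^p\to\R^n$ multiplies $p$-dimensional volume by
$\sqrt{\det(\bfY\bfY^\top)}$. So the ratio above equals the one in
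\eqref{eq:clt}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Normalization and notation}\label{sec:notation}

By rotation invariance of the $\bfu_i$, the law of
$\bfY\bfY^\top=(\bfu_i^\top\A^\top\A\bfu_j)_{i,j\le p}$ depends only on
$\lambda_1,\ldots,\lambda_n$. Multiplying $\A$ by $c>0$ adds $2p\log c$ to both
$\log\det(\bfY\bfY^\top)$ and $\mu_n$, and leaves $t_{i,k}$, $\sigma_n$,
$\kappa_n$ and $\delta_n$ unchanged. We may thus take
$\A=\diag(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_n})$ with $\bar\lambda=1$. With
$\bfD:=\A^2-\bfI_n$ we then have
\[
\tr\bfD=0\,,\qquad\tr(\bfD^2)=\delta_n^2\,,\qquad\lambda_n=1/\kappa_n\,.
\]
Throughout, $n$ is so large that $1\le p<n$, and $\|\cdot\|$ is the Euclidean
norm.

We extend the sample to $n$ vectors by writing $\bfu_i=\bfg_i/\|\bfg_i\|$, where
$\bfg_1,\ldots,\bfg_n$ are independent standard Gaussian vectors in $\R^n$. Let
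$\bfv_1,\ldots,\bfv_n$ be the Gram--Schmidt orthonormalization of
$\bfu_1,\ldots,\bfu_n$. This procedure commutes with orthogonal maps, so the
matrix $(\bfv_1,\ldots,\bfv_n)$ is Haar distributed on the orthogonal group. In
particular, its columns are exchangeable. For $0\le i\le n-1$, let $\F_i$ be the
$\sigma$-algebra generated by $\bfu_1,\ldots,\bfu_i$, let
$L_i:=\lin(\bfu_1,\ldots,\bfu_i)$, and let $\bfP_i$ be the orthogonal projection
onto $(\A L_i)^\perp$. Thus $\bfP_0=\bfI_n$. Finally, put $t_{0,k}:=1$ and
\[
B_i:=(\bfu_{i+1}^\top\bfv_{i+1})^2\,,\qquad
H_i:=\|\bfP_i\A\bfv_{i+1}\|^2=\min_{\bfx\in L_i}\|\A(\bfv_{i+1}-\bfx)\|^2 .
\]
Since $\|\bfv_{i+1}-\bfx\|\ge1$ for $\bfx\in L_i$, and since $\bfx=\mathbf0$ is
allowed,
\begin{equation}\label{eq:Hbounds}
1/\kappa_n\le H_i\le\|\A\bfv_{i+1}\|^2 .
\end{equation}

\subsection{Opening: Splitting the perpendiculars}

The Gram determinant of a list of vectors is the product of the squared distances
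of each vector from the span of its predecessors. The matrix $\bfP_i\A$ vanishes
on $L_i$, and $\bfu_{i+1}-\sqrt{B_i}\,\bfv_{i+1}\in L_i$. Hence
$\|\bfP_i\A\bfu_{i+1}\|^2=B_iH_i$. The lists $\A\bfu_1,\ldots,\A\bfu_p$ and
$\A\bfv_1,\ldots,\A\bfv_n$ therefore give
\begin{equation}\label{eq:products}
\det(\bfY\bfY^\top)=\prod_{i=0}^{p-1}B_iH_i
\qquad\text{and}\qquad
\det(\A^2)=\prod_{i=0}^{n-1}H_i\,.
\end{equation}

Given $\F_i$, the variable $B_i$ is the squared length of the projection of a
uniform unit vector onto the fixed $(n-i)$-dimensional space $L_i^\perp$. Its
conditional law is thus $\mathrm{Beta}(\frac{n-i}2,\frac i2)$, with $B_0=1$. As
$B_0,\ldots,B_{i-1}$ are $\F_i$-measurable, the $B_i$ are independent, and
$\E B_i=(n-i)/n$. Also, given $\F_i$, the vector $\bfv_{i+1}$ is uniform on the
unit sphere of $L_i^\perp$. Because $\A\bfP_i\A$ vanishes on $L_i$, this yields
\begin{equation}\label{eq:condmean}
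\E[H_i\,|\,\F_i]=\frac{\tr(\A\bfP_i\A)}{n-i}\,.
\end{equation}

For $1\le i\le p-1$, let $\bfw_{i1},\ldots,\bfw_{in}$ be the columns of
$\bfG:=(\bfg_1,\ldots,\bfg_i)^\top$. Then
$\bfP_i=\bfI_n-\A\bfG^\top(\bfG\A^2\bfG^\top)^{-1}\bfG\A$. The matrix
$\bfM:=\sum_{\ell\ne k}\lambda_\ell\bfw_{i\ell}\bfw_{i\ell}^\top$ is almost
surely positive definite, and the Sherman--Morrison formula gives
\[
(\bfP_i)_{kk}
=1-\lambda_k\bfw_{ik}^\top\big(\bfM+\lambda_k\bfw_{ik}\bfw_{ik}^\top\big)^{-1}
\bfw_{ik}
=\frac1{1+\lambda_k\bfw_{ik}^\top\bfM^{-1}\bfw_{ik}}\,.
\]
So $t_{i,k}=\E(\bfP_i)_{kk}$ by \eqref{eq:t}, and this also holds for $i=0$. With
\eqref{eq:condmean} we obtain, for $0\le i\le p-1$,
\begin{equation}\label{eq:tsum}
\sum_{k=1}^nt_{i,k}=n-i\qquad\text{and}\qquad
\frac1n\sum_{k=1}^n\lambda_kt_{i,k}=\E B_i\,\E H_i\,.
\end{equation}
Hence \eqref{eq:norming} says that
$\mu_n+\sigma_n^2/2=\sum_{i=0}^{p-1}\log(\E B_i\,\E H_i)$. Together with
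\eqref{eq:products}, this gives the exact decomposition
\begin{equation}\label{eq:decomp}
\log\det(\bfY\bfY^\top)-\mu_n=\frac{\sigma_n^2}2+S_n+W_n\,,
\end{equation}
where
\[
S_n:=\sum_{i=0}^{p-1}\log\frac{B_i}{\E B_i}\qquad\text{and}\qquad
W_n:=\sum_{i=0}^{p-1}\log\frac{H_i}{\E H_i}\,.
\]

\subsection{Middlegame: The two sums}

We first show that the distortions are negligible.

\begin{lemma}\label{lem:key}
We have $\E|W_n|\le\delta_n+\kappa_n\delta_n^2$.
\end{lemma}

\begin{proof}
Put $q_i:=\bfv_{i+1}^\top\bfD\bfv_{i+1}$ for $0\le i\le n-1$, and
$Q:=\sum_{i=0}^{p-1}q_i$. The variables $q_0,\ldots,q_{n-1}$ are exchangeable and
add up to $\tr\bfD=0$. Hence $\E q_i=0$, and $\E[q_iq_j]=-\E[q_i^2]/(n-1)\le0$
for $i\ne j$. It follows that
\begin{equation}\label{eq:Q}
\E[Q^2]\le\E\sum_{i=0}^{n-1}q_i^2\le\E\sum_{i=1}^n\|\bfD\bfv_i\|^2=\delta_n^2\,.
\end{equation}
By \eqref{eq:Hbounds} we have $H_i\le1+q_i$, so the $n$ differences
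$q_i-\log H_i$ are non-negative. By \eqref{eq:products} their sum is the constant
$d_n:=-\log\det(\A^2)$. The sum of the first $p$ of them therefore lies in
$[0,d_n]$, that is,
\begin{equation}\label{eq:sandwich1}
-d_n\le\sum_{i=0}^{p-1}\log H_i-Q\le0\,.
\end{equation}
We take expectations in the lower bound, and then use Jensen's inequality and
$\E H_i\le1+\E q_i=1$. This gives
\begin{equation}\label{eq:sandwich2}
-d_n\le\sum_{i=0}^{p-1}\E\log H_i\le\sum_{i=0}^{p-1}\log\E H_i\le0\,.
\end{equation}
From \eqref{eq:sandwich1} and \eqref{eq:sandwich2} we get $|W_n-Q|\le d_n$, and so
$\E|W_n|\le\delta_n+d_n$ by \eqref{eq:Q}. Finally, since
$\sum_k(\lambda_k-1)=0$,
\[
d_n=\sum_{k=1}^n\log\frac1{\lambda_k}
\le\sum_{k=1}^n\Big(\frac1{\lambda_k}-1\Big)
=\sum_{k=1}^n\frac{(\lambda_k-1)^2}{\lambda_k}\le\kappa_n\delta_n^2\,.\qedhere
\]
\end{proof}

The sum $S_n$ does not involve $\A$. We include the standard computation of its
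limit, for which we note that, under (A),
\begin{equation}\label{eq:harmonic}
\sum_{i=0}^{p-1}\Big(\frac1{n-i}-\frac1n\Big)\longrightarrow
-\log(1-\gamma)-\gamma=\frac{\sigma^2}2\,.
\end{equation}

\begin{lemma}\label{lem:beta}
Under {\rm(A)} we have $S_n\cid N(-\sigma^2/2,\sigma^2)$.
\end{lemma}

\begin{proof}
Fix a purely imaginary number $z$. By Stirling's series (see \cite{TE}),
\[
f(x):=\frac{\Gamma(x+z)}{x^z\,\Gamma(x)}
=\exp\Big(\frac{z(z-1)}{2x}+O(x^{-2})\Big)\,,\qquad x\to+\infty\,.
\]
The beta integral gives $\E[(B_i/\E B_i)^z]=f(\frac{n-i}2)/f(\frac n2)$. Since
the $B_i$ are independent and $n-i\ge n-p\sim(1-\gamma)n$, we find
\[
\E\big[e^{zS_n}\big]
=\exp\bigg(z(z-1)\sum_{i=0}^{p-1}\Big(\frac1{n-i}-\frac1n\Big)+O(n^{-1})\bigg)
\longrightarrow e^{z(z-1)\sigma^2/2}\,.
\]
The limit is the characteristic function of $N(-\sigma^2/2,\sigma^2)$, and
L\'evy's continuity theorem applies.
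\end{proof}

\subsection{Endgame: The normalizing sequence}\label{sec:end}

For $j\in\{1,2\}$, the first identity in \eqref{eq:tsum}, the bounds
$0\le t_{i,k}\le1$ and the Cauchy--Schwarz inequality give
\[
\bigg|\sum_{k=1}^n\lambda_k^jt_{i,k}-(n-i)\bigg|
\le\sum_{k=1}^n|\lambda_k^j-1|\le2\sqrt n\,\delta_n+\delta_n^2=o(n)\,.
\]
So the $i$-th ratio in the definition of $\sigma_n^2$ equals $(1+o(1))/(n-i)$,
uniformly in $1\le i\le p-1$. By \eqref{eq:harmonic}, $\sigma_n^2\to\sigma^2$.

Under (B) we have $\kappa_n\le C^2$ and $\delta_n\to0$, so $W_n\cip0$ by
Lemma~\ref{lem:key}. By Lemma~\ref{lem:beta} and Slutsky's lemma, the right-hand
side of \eqref{eq:decomp} converges in distribution to $N(0,\sigma^2)$. Division
by $\sigma_n$ proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:ext}}\label{sec:ext}

We keep the conventions of Section~\ref{sec:notation}. The decomposition
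\eqref{eq:decomp} and Lemma~\ref{lem:beta} hold for every invertible $\A$, and
the proof of $\sigma_n^2\to\sigma^2$ used only (A) and $\delta_n^2=o(n)$. It
remains to show that $W_n\cip0$. This follows from the next lemma and Chebyshev's
inequality, because (A) and (B$'$) imply
\[
\varepsilon_n:=\frac{p\,\kappa_n^2\delta_n^2}{(n-p)^2}\longrightarrow0\,.
\]

\begin{lemma}
We have $\Var(W_n)\le2\varepsilon_n$ and $|\E W_n|\le\frac32\varepsilon_n$.
\end{lemma}

\begin{proof}
Let $0\le i\le p-1$. The symmetric matrix $\A\bfP_i\A$ vanishes on $L_i$ and so
maps $L_i^\perp$ into itself. Let $\bfM_i$ be the restriction of
$\A\bfP_i\A-\bfI_n$ to $L_i^\perp$. Then
$H_i-1=\bfv_{i+1}^\top\bfM_i\bfv_{i+1}$ and
\[
\tr(\bfM_i^2)=\tr(\bfP_i\A^2\bfP_i\A^2)-2\tr(\bfP_i\A^2)+n-i
=\tr\big((\bfP_i\bfD\bfP_i)^2\big)\le\delta_n^2\,,
\]
since multiplication by an orthogonal projection does not increase the Frobenius
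norm. By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:condvar}
\Var(H_i\,|\,\F_i)\le\frac{2\delta_n^2}{(n-p)^2}\,.
\end{equation}

Apply \eqref{eq:products} to $\A$ and to $\bfI_n$. It shows that
$\prod_{i=0}^{p-1}H_i$ is the ratio of the Gram determinants of
$\A\bfu_1,\ldots,\A\bfu_p$ and of $\bfu_1,\ldots,\bfu_p$. Hence $W_n$ is a
symmetric function of $\bfu_1,\ldots,\bfu_p$. All its summands except the last
are $\F_{p-1}$-measurable, and the logarithm is $\kappa_n$-Lipschitz on
$[1/\kappa_n,\infty)$. So Lemma~\ref{lem:ES}, \eqref{eq:Hbounds} and
\eqref{eq:condvar} give
\[
\Var(W_n)\le p\,\E\Var(\log H_{p-1}\,|\,\F_{p-1})
\le p\,\kappa_n^2\,\E\Var(H_{p-1}\,|\,\F_{p-1})\le2\varepsilon_n\,.
\]

We turn to the mean. By \eqref{eq:condmean},
$\E[H_i\,|\,\F_i]=1+\tr(\bfD\bfP_i)/(n-i)$. The trace vanishes for $i=0$, and for
$i\ge1$ it is a symmetric function of $\bfu_1,\ldots,\bfu_i$. Moreover,
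$\bfP_{i-1}-\bfP_i=\bfz_i\bfz_i^\top$, where $\bfz_1,\ldots,\bfz_n$ is the
Gram--Schmidt orthonormalization of $\A\bfu_1,\ldots,\A\bfu_n$. A second use of
Lemma~\ref{lem:ES}, with $F'=\tr(\bfD\bfP_{i-1})$, yields
\[
\sum_{i=1}^{p-1}\Var\big(\tr(\bfD\bfP_i)\big)
\le\sum_{i=1}^{p-1}i\,\E\big[(\bfz_i^\top\bfD\bfz_i)^2\big]
\le p\,\E\sum_{i=1}^n\|\bfD\bfz_i\|^2=p\,\delta_n^2\,.
\]
With \eqref{eq:condvar} and the law of total variance, we obtain
$\sum_{i=0}^{p-1}\Var(H_i)\le3p\,\delta_n^2/(n-p)^2$. On $[1/\kappa_n,\infty)$ the
second derivative of the logarithm is at most $\kappa_n^2$ in absolute value.
Taylor's formula at $\E H_i$ therefore gives
\[
|\E W_n|\le\sum_{i=0}^{p-1}\big|\E\log H_i-\log\E H_i\big|
\le\frac{\kappa_n^2}2\sum_{i=0}^{p-1}\Var(H_i)\le\frac32\,\varepsilon_n\,.\qedhere
\]
\end{proof}

\appendix

\section{Two variance inequalities}

The first is the Efron--Stein inequality for symmetric functions.

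\begin{lemma}[\cite{ES}; {\cite[Theorem 3.1]{BLM}}]\label{lem:ES}
Let $F$ be a square integrable symmetric function of independent and identically
distributed random vectors $\xi_1,\ldots,\xi_m$, and let $F'$ be any square
integrable function of $\xi_1,\ldots,\xi_{m-1}$. Then
\[
\Var(F)\le m\,\E\Var(F\,|\,\xi_1,\ldots,\xi_{m-1})\le m\,\E\big[(F-F')^2\big]\,.
\]
\end{lemma}

\begin{lemma}\label{lem:quad}
If $\bfv$ is uniform on $\mathbb S^{m-1}$ and $\bfM$ is a deterministic symmetric
$m\times m$ matrix, then $\Var(\bfv^\top\bfM\bfv)\le2\tr(\bfM^2)/m^2$.
\end{lemma}

\begin{proof}
We may assume that $\bfM$ is diagonal. The coordinates of $\bfv$ satisfy
$\E[v_k^2]=1/m$, $\E[v_k^4]=3/(m(m+2))$ and $\E[v_k^2v_\ell^2]=1/(m(m+2))$ for
$k\ne\ell$. Hence
\[
\Var(\bfv^\top\bfM\bfv)=\frac{(\tr\bfM)^2+2\tr(\bfM^2)}{m(m+2)}
-\frac{(\tr\bfM)^2}{m^2}\le\frac{2\tr(\bfM^2)}{m^2}\,.\qedhere
\]
\end{proof}

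\end{document}
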